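# A SHORT PROOF OF THE REGRET BOUND FOR ONLINE INVENTORY CONTROL WITH CONTEXT-AWARE DEMAND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit perishable online inventory control in which features affect both the mean of the demand and the law of its noise. The main theorem of Wen, Huang, Zhou and Zhou (2025) gives regret $\widetilde O(\sqrt{\alpha T}+T^{\frac{p+1}{p+2}})$ for a kernel plug-in policy. Here $p$ is the dimension of the noise features, and $\alpha$ measures the errors in the estimated means and features. We give a short proof for the same policy and bandwidth, with the same single factor of $\log T$. The argument rests on a deterministic counting fact: over a dyadic block of periods, each observation receives total weight $O(\log T)$. It needs no density estimation and no chaining, and its only concentration tool is Hoeffding's lemma. It also shows that the features need not be i.i.d. or have a density.

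## 1 INTRODUCTION

A seller of perishable goods must commit to a stock level before seeing demand, and pays for both leftovers and shortages. The best order is a quantile of the demand distribution. When the spread of demand changes with observable features, the decision-maker (DM) must therefore learn a conditional distribution as well as a conditional mean.

Wen et al. (2025) do this by estimating the mean with an oracle and applying Nadaraya–Watson (NW) regression to the residuals. Their Theorem 1 bounds the regret even when both the residuals and the features are inexact. Its proof treats the NW estimator as a ratio of two density-type estimates. It computes the bias of each, and controls their deviations by Freedman's inequality and chaining. It then compares the actual estimator with an ideal one built from exact features, and finally separates regions of high and low feature density.

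A toy case shows why these steps can be avoided. Suppose that the features take finitely many values, and that the DM averages past observations having the current value. The $i$-th observation of a value is later used with weights $1/i,\,1/(i+1),\dots$, which sum to $O(\log T)$. Any error in that observation is thus charged only $O(\log T)$ times, whatever the order of arrivals. We show that kernel weights behave in the same way. This has three consequences.

- We prove Theorem 1 of Wen et al. from three elementary lemmas. One counting bound handles the smoothing bias, the oracle errors, the feature errors and the rarely visited regions.
- We remove their i.i.d. and density conditions (their Assumptions 2 and 3), keeping only boundedness of the true features. The feature errors may depend on the past and on the current feature.
- We make the class of kernels explicit. Wen et al. ask for a smoothing kernel such as the Gaussian, without listing conditions. Our class contains every radially nonincreasing kernel for which the constants in their proof are finite. Section 4 shows that the theorem is false without some regularity of this kind.

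Their minimax lower bound and their refinement under Fourier decay are separate results, which we do not revisit.

### 1.1 LITERATURE REVIEW

Kernel-weighted ordering rules were studied offline by Ban & Rudin (2019) and Bertsimas & Kallus (2020). In the online setting, Ding et al. (2024) use gradient methods for feature-based inventory control. Han et al. (2026) use kernel estimates for pricing and stocking under censored demand, with exactly observed i.i.d. contexts. The model, policy and regret bound considered here are due to Wen et al. (2025).

Our proof borrows from distribution-free regression. Bounding the weight that an observation receives is the idea behind Stone's (1977) consistency theorem. For kernels and i.i.d. data, such bounds were obtained by covering arguments (Devroye & Wagner, 1980; Spiegelman & Sacks, 1980; Devroye & Krzyżak, 1989). Lemma 3.3(b) is a pathwise counterpart. Dombry et al. (2023) extend Stone's approach to conditional distributions by integrating the error of the cumulative distribution function (CDF), and we use the same device. Their weights cannot depend on the responses, which excludes learned features.

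The closest sequential analysis is that of Domingues et al. (2021) for kernel-based reinforcement learning. From it we take regularized kernel counts, a net over query points, and counting visits cell by cell. Covering arguments for arbitrary covariate sequences appear earlier in Kulkarni & Posner (1995). What we add is the use of this count to bound the total influence of each inexact observation.

**Notations** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $\|\cdot\|$ for the Euclidean norm. The constant $C$ may change from line to line, and depends only on the kernel $K$ and the dimension $p$ of its domain. Throughout, $T\ge2$.

## 2 PROBLEM SETUP

Each period $t\in[T]$ has a context $x_t$ and a feature $z_t\in\mathbb R^p$ with $\|z_t\|\le1$. The DM sees $x_t$ and an approximate feature $\widehat z_t\in\mathbb R^p$, orders $c_t\in[0,M]$, and then sees the demand
$$D_t=\mu_t+\epsilon_t\in[0,M],\qquad \mu_t=f_*(x_t)\in[0,M].$$
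Let $\mathcal F_t$ contain everything determined before $D_t$ is drawn, including $x_t$, $z_t$ and $\widehat z_t$. Given $\mathcal F_t$, the noise $\epsilon_t$ has mean zero and CDF $Q(\cdot\,;z_t)$.

**Assumption 1** (Lipschitz noise). *The function $Q(u;z)$ is $L$-Lipschitz in each of its two arguments.*

This forces $ML\ge1$, since $Q(\cdot\,;z_t)$ rises from $0$ to $1$ on an interval of length $M$.

With unit holding cost $h$ and unit shortage cost $b$, the expected loss of an order $c$ is
$$\ell_t(c)=h\int_0^c Q(y-\mu_t;z_t)\,dy+b\int_c^M\big[1-Q(y-\mu_t;z_t)\big]\,dy. \tag{1}$$
Let $c_t^*$ minimize $\ell_t$ on $[0,M]$. The regret is
$$\mathsf{Reg}=(b+h)\,\mathbb E\sum_{t=1}^T r_t,\qquad r_t:=\frac{\ell_t(c_t)-\ell_t(c_t^*)}{b+h}\in[0,M].$$

## 3 A DIRECT PROOF OF THE UPPER BOUND

We first recall the oracle and the policy of Wen et al. We then state three lemmas, proved in Appendix A, and deduce the theorem.

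### 3.1 ORACLE FOR THE DEMAND MEAN

**Assumption 2** (Mean oracle). *From the history and $x_t$, an oracle produces $\widehat D_t$. For each $t$, the error $\Delta_t:=\widehat D_t-\mu_t$ satisfies $|\Delta_t|\le\xi_t$ with probability at least $1-T^{-2}$.*

This is Assumption 4 of Wen et al. The bounds $\xi_t$ may be random and are unknown to the DM.

### 3.2 ALGORITHM

Call a function $K:\mathbb R^p\to[0,\infty)$ a *smoothing kernel* if it is Lipschitz, $K(0)>0$, and
$$\sum_{j\ge0}2^{j(p+1)}K_j<\infty. \tag{2}$$
Here $K_j$ is the supremum of $K$ on the shell $A_j$, where $A_0=\{\|y\|\le1\}$ and $A_j=\{2^{j-1}<\|y\|\le2^j\}$ for $j\ge1$.

Condition (2) holds for the Gaussian kernel and for all compactly supported Lipschitz kernels. For radially nonincreasing $K$, it is equivalent to $\int K(y)\|y\|\,dy<\infty$. Wen et al. use this moment and the Lipschitz property in their Lemmas D.2 and D.3. Multiplying $K$ by a positive constant does not change the policy, so we take $K\le1$.

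The bandwidth is $a_t=t^{-\frac1{p+2}}p^{\frac2{p+2}}$. It decreases in $t$, and $p^2\le 2^{p+2}$ gives
$$t^{-\frac1{p+2}}\le a_t\le2t^{-\frac1{p+2}}. \tag{3}$$

**Algorithm 1** (Algorithm 2 of Wen et al.). In period $t$:

1. Compute $k_{t\tau}=K\big((\widehat z_\tau-\widehat z_t)/a_t\big)$ for $\tau<t$, and $S_t=\sum_{\tau<t}k_{t\tau}$.
2. Form the NW estimate $\widetilde Q_t(u)=S_t^{-1}\sum_{\tau<t}k_{t\tau}\mathbb 1[D_\tau-\widehat D_\tau\le u]$.
3. Define $\widehat\ell_t$ by (1), with $\widetilde Q_t(y-\widehat D_t)$ in place of $Q(y-\mu_t;z_t)$. Order a minimizer $c_t$ of $\widehat\ell_t$ on $[0,M]$.

If $S_t=0$, any order is allowed. (The "arg max" printed in the original pseudocode is a misprint for "arg min".)

### 3.3 KERNEL WEIGHTS UNDER ESTIMATION ERRORS

We merge the two errors of period $t$ into one number $e_t$. Set
$$\Lambda=2M(L+1),\qquad e_t=|\Delta_t|+\Lambda\|\widehat z_t-z_t\|,\qquad d_{t\tau}=\|\widehat z_\tau-\widehat z_t\|.$$
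The sampling noise is
$$N_t(u)=\sum_{\tau<t}k_{t\tau}\,\eta_\tau(u),\qquad \eta_\tau(u)=\mathbb 1[\epsilon_\tau\le u]-Q(u;z_\tau).$$

The first lemma is a triangle inequality. We leave $S_t$ on the left, so that no lower bound on it is needed.

**Lemma 3.1** (One period). *For every $t\in[T]$,*
$$S_t\,r_t\le\sum_{\tau<t}k_{t\tau}\big(e_t+e_\tau+\Lambda d_{t\tau}\big)+\int_{-M}^M|N_t(u)|\,du.$$

The second lemma is the only concentration step.

**Lemma 3.2** (Noise). *Let $\lambda=a_T\log T$. There is a random variable $Z\ge0$ with $\mathbb EZ\le CM/a_T$ such that, for all $t\in[T]$ with $\|\widehat z_t\|\le2$,*
$$\int_{-M}^M|N_t(u)|\,du\le2M\lambda S_t+Z.$$

The third lemma is the harmonic sum from the introduction. Put $w_{t\tau}=k_{t\tau}/(1+S_t)$ for $\tau<t$ and $w_{t\tau}=0$ otherwise, so that $\sum_\tau w_{t\tau}\le1$. Let $I_n$ be the block of periods $n/2<t\le n$.

**Lemma 3.3** (Counting). *The following hold for every sequence $\widehat z_1,\dots,\widehat z_T$ and every $n\in[T]$.*

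*(a) If $B$ is a ball of radius $sa_n$ with $s\ge1$, then*
$$\sum_{t\le n}\frac{\mathbb 1[\widehat z_t\in B]}{1+S_t}\le Cs^p\log T.$$

*(b) For every $\tau\in[T]$,*
$$\sum_{t\in I_n}w_{t\tau}\Big(1+\frac{d_{t\tau}}{a_n}\Big)\le C\log T.$$

### 3.4 REGRET ANALYSIS

The following statement contains Theorem 1 of Wen et al. They impose the two error budgets at every $t\le T$, whereas we need them only at $T$. Their constant depends on the kernel and the feature density; ours does not involve a density.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with*
$$\sum_{t\le T}\xi_t^2\le\alpha\log T\qquad\text{and}\qquad\sum_{t\le T}\|\widehat z_t-z_t\|^2\le\alpha\log T.$$
*Then Algorithm 1, run with any smoothing kernel, satisfies*
$$\mathsf{Reg}\le C(b+h)M(L+1)\log(T)\Big(\sqrt{\alpha T}+T^{\frac{p+1}{p+2}}\Big).$$

*Proof.* Suppose first that $\|\widehat z_t\|\le2$. Add $r_t\le M$ to Lemma 3.1, apply Lemma 3.2, and divide by $1+S_t$:
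$$r_t\le e_t+2M\lambda+(M+Z)\frac{\mathbb 1[\|\widehat z_t\|\le2]}{1+S_t}+\sum_\tau w_{t\tau}\big(e_\tau+\Lambda d_{t\tau}\big). \tag{4}$$
If $\|\widehat z_t\|>2$, then $e_t\ge\Lambda\ge M\ge r_t$, so (4) still holds.

We sum (4) over $t$, writing $\|e\|^2=\sum_{t\le T}e_t^2$. The first two terms give at most $\sqrt T\|e\|+2MTa_T\log T$. By Lemma 3.3(a) with $n=T$ and $s=2/a_T$, the third gives at most $C(M+Z)a_T^{-p}\log T$.

For the last term, consider one block $I_n$. By Cauchy–Schwarz and Lemma 3.3(b),
$$\sum_{t\in I_n}\sum_\tau w_{t\tau}e_\tau\le\sqrt n\,\Big(\sum_\tau e_\tau^2\sum_{t\in I_n}w_{t\tau}\Big)^{1/2}\le C\sqrt{n\log T}\,\|e\|.$$
By the same lemma and (3),
$$\sum_{\tau<n}\sum_{t\in I_n}w_{t\tau}d_{t\tau}\le Cna_n\log T\le Cn^{\frac{p+1}{p+2}}\log T.$$
The blocks with $n=\lfloor T/2^i\rfloor\ge1$, $i\ge0$, partition $[T]$, and both bounds sum geometrically in $i$. Hence
$$\sum_{t\le T}r_t\le C\sqrt{T\log T}\,\|e\|+C\Big(\Lambda T^{\frac{p+1}{p+2}}+(M+Z)a_T^{-p}\Big)\log T. \tag{5}$$

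With probability at least $1-1/T$, we have $|\Delta_t|\le\xi_t$ for all $t$. On this event,
$$\|e\|\le(1+\Lambda)\sqrt{\alpha\log T}\le2\Lambda\sqrt{\alpha\log T},$$
because $\Lambda\ge ML\ge1$. The complementary event contributes at most $MT\cdot T^{-1}=M$ to $\mathbb E\sum_tr_t$. Finally, Lemma 3.2 and (3) give
$$\mathbb E[M+Z]\,a_T^{-p}\le CMa_T^{-(p+1)}\le CMT^{\frac{p+1}{p+2}}.$$
Combining these bounds with (5) yields
$$\mathbb E\sum_{t\le T}r_t\le C\Lambda\log(T)\Big(\sqrt{\alpha T}+T^{\frac{p+1}{p+2}}\Big).$$
Multiplying by $b+h$ proves the theorem. $\square$

### 3.5 EXTENSION TO DISCRETE DEMAND

The proof uses Assumption 1 only through the two inequalities
$$\Lambda\ge\max\{M,1\},\qquad \int_{-M}^M|Q(u;z)-Q(u;z')|\,du\le\Lambda\|z-z'\|.$$
Whenever these hold, Theorem 1 holds with $\Lambda$ in place of $M(L+1)$.

This covers $D_t\sim\mathrm{Binomial}(M,z_t)$, the motivating example of Wen et al., whose CDF is not Lipschitz. Indeed, coupling the trials for $z$ and $z'$ through common uniform variables gives $\mathbb E|\epsilon-\epsilon'|\le2M|z-z'|$. This expectation bounds the integral, so $\Lambda=2M$ works.

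## 4 A LOWER BOUND FOR IRREGULAR KERNELS

This section is not needed for Theorem 1. It explains why the definition of a smoothing kernel includes $K(0)>0$ and (2).

For the first condition, take $p=1$ and $K(y)=(1-||y|-2|)^+$, and round every feature after the first to the grid $6a_T\mathbb Z$. This is allowed with $\alpha=O(T^{1/3})$. For $t>T/2$, all weights except possibly $k_{t1}$ vanish, so the estimator is undefined or rests on a single observation.

The second condition cannot be weakened to a finite first moment for general kernels.

**Proposition 2.** *For $p=1$, there is a symmetric Lipschitz kernel $K\ge0$ with $K(0)>0$ and $\int K(y)|y|\,dy<\infty$ that has the following property. For infinitely many $T$, some instance satisfies Assumptions 1–4 and the error budgets of Wen et al., with $\alpha=T^{1/3}$ and all other constants fixed, and yet Algorithm 1 has regret $\Omega(T^{7/9})$.*

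The bound of Theorem 1 would be $O(T^{2/3}\log T)$ here. The construction, given in Appendix B, lets $\widehat z_\tau-z_\tau$ depend on $z_\tau$. The hypotheses of Wen et al. allow this, although their Appendix D.3 holds this difference fixed when integrating over $z_\tau$. The proof above has no such step.

## A PROOFS OF THE LEMMAS IN SECTION 3.3

### A.1 PROOF OF LEMMA 3.1

We may assume $S_t>0$. By (1), as an oriented integral,
$$\ell_t(c_t)-\ell_t(c_t^*)=\int_{c_t^*}^{c_t}\big[(b+h)Q(y-\mu_t;z_t)-b\big]\,dy.$$
Subtract the same identity for $\widehat\ell_t(c_t)-\widehat\ell_t(c_t^*)\le0$, and substitute $u=y-\mu_t\in[-M,M]$. This gives
$$r_t\le\int_{-M}^M\big|\widetilde Q_t(u-\Delta_t)-Q(u;z_t)\big|\,du.$$
Since $D_\tau-\widehat D_\tau=\epsilon_\tau-\Delta_\tau$,
$$
\begin{aligned}
S_t\big[\widetilde Q_t(u-\Delta_t)-Q(u;z_t)\big]=N_t(u)&+\sum_{\tau<t}k_{t\tau}\big(\mathbb 1[\epsilon_\tau+\Delta_t-\Delta_\tau\le u]-\mathbb 1[\epsilon_\tau\le u]\big)\\
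&+\sum_{\tau<t}k_{t\tau}\big(Q(u;z_\tau)-Q(u;z_t)\big).
\end{aligned}
$$
Take absolute values and integrate over $[-M,M]$. The two indicators differ on an interval of length at most $|\Delta_t|+|\Delta_\tau|$. The absolute difference of the CDFs integrates to at most
$$2ML\|z_\tau-z_t\|\le\Lambda\big(\|\widehat z_\tau-z_\tau\|+d_{t\tau}+\|\widehat z_t-z_t\|\big).$$
These two bounds add up to $e_t+e_\tau+\Lambda d_{t\tau}$. $\square$

### A.2 PROOF OF LEMMA 3.2

We use Hoeffding's (1963) lemma: if $\eta$ has mean zero and lies in an interval of length one, then $\mathbb E\exp(\theta\eta)\le\exp(\theta^2/8)$ for all real $\theta$.

Fix $u$. For deterministic $t\in[T]$, $y\in\mathbb R^p$ and $\sigma\in\{\pm1\}$, let
$$X_u(t,y,\sigma)=\sum_{\tau<t}K\Big(\frac{\widehat z_\tau-y}{a_t}\Big)\big(\sigma\eta_\tau(u)-\lambda\big).$$
The weight $k\in[0,1]$ of the $\tau$-th term is $\mathcal F_\tau$-measurable, so
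$$\mathbb E\big[\exp\big(\lambda k(\sigma\eta_\tau(u)-\lambda)\big)\,\big|\,\mathcal F_\tau\big]\le\exp(\lambda^2k^2/8-\lambda^2k)\le1.$$
Successive conditioning gives $\mathbb E\exp(\lambda X_u(t,y,\sigma))\le1$.

Let $Y$ be a grid of at most $CT^{2p}$ points that comes within $T^{-2}$ of every point of the ball $\{\|y\|\le2\}$. Let $X_u^*$ be the maximum of $X_u$ over $[T]\times Y\times\{\pm1\}$. It is nonnegative, because $t=1$ gives an empty sum. By Jensen's inequality,
$$\mathbb EX_u^*\le\frac{\log\mathbb E\exp(\lambda X_u^*)}{\lambda}\le\frac{\log(2T|Y|)}{\lambda}\le\frac C{a_T}.$$

Now suppose $\|\widehat z_t\|\le2$. Since $K$ is Lipschitz and $a_t\ge1/T$, moving $y$ from $\widehat z_t$ to the nearest point of $Y$ changes each weight by at most $C/T$. Also $\lambda\le C$ by (3). Therefore
$$|N_t(u)|-\lambda S_t=\max_{\sigma}X_u(t,\widehat z_t,\sigma)\le X_u^*+C.$$
Integrate over $u$ and take $Z=\int_{-M}^M(X_u^*+C)\,du$. By Tonelli's theorem and $a_T\le2$, we have $\mathbb EZ\le CM/a_T$. $\square$

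### A.3 PROOF OF LEMMA 3.3

(a) Choose $\kappa\in(0,1]$ such that $K(y)\ge\kappa$ whenever $\|y\|\le\kappa$. A cubic grid cuts $B$ into at most $Cs^p$ cells of diameter at most $\kappa a_n$. Suppose $t\le n$ is the $i$-th period whose observed feature falls in a given cell. Since $a_t\ge a_n$, each earlier visit $\tau$ has $k_{t\tau}\ge\kappa$, so $1+S_t\ge\kappa i$. Each cell thus contributes at most $\sum_{i\le T}1/(\kappa i)\le C\log T$.

(b) Fix $j\ge0$, and consider the periods $t\in I_n$ with $t>\tau$ and $(\widehat z_\tau-\widehat z_t)/a_t\in A_j$. They satisfy $k_{t\tau}\le K_j$. They also satisfy $d_{t\tau}\le2^{j+1}a_n$, because $a_t\le2a_n$ on $I_n$. Apply (a) to the ball of radius $2^{j+1}a_n$ around $\widehat z_\tau$. These periods contribute at most
$$K_j\,(1+2^{j+1})\cdot C\,2^{(j+1)p}\log T\le C\,2^{j(p+1)}K_j\log T.$$
Summing over $j$ and using (2) completes the proof. $\square$

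## B PROOF OF THE LOWER BOUND IN SECTION 4

**Kernel.** Let
$$K(y)=(1-|y|)^++\sum_{i\ge1}\big(4^{-i}-\big||y|-8^i\big|\big)^+.$$
It is $1$-Lipschitz and bounded by $1$. Its first moment is finite because $\sum_i16^{-i}8^i<\infty$.

**Instance.** For a large integer $m$, let $T=8^{3(m+1)}$ and $a=a_T=8^{-(m+1)}$. Take $b=h=1$ and $M=6$. Let $x_t=z_t$ be i.i.d. with density $(1-|z|)^+$. Set $\gamma=\gamma_04^{-m}$ for a small absolute constant $\gamma_0\in(0,1/10]$, and
$$q(z)=\tfrac12-\gamma+\tfrac1{10}z^+.$$
Independently across periods, demand is uniform on $[0,1]$ with probability $q(z_t)$, and uniform on $[5,6]$ otherwise. Then $\mu_t=5.5-5q(z_t)\in[2.5,3.5]$, and Assumption 1 holds with $L=1$. The oracle is exact.

Let $\widehat z_1=z_1$. For $2\le t\le T/2$, obtain $\widehat z_t$ by rounding $z_t$ to $a\mathbb Z$. For $t>T/2$, round it to the shifted grid $a\mathbb Z-8^ma_t$. Each error is at most $a/2$, so the budgets hold at every $t$ with $\alpha=Ta^2=T^{1/3}$.

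**Regret.** Fix $t>T/2$, so that $a\le a_t\le2a$ and $8^ma_t\in[1/8,1/4]$. Condition on a value $z_t\in[-1/16,0]$, and let
$$V=\sum_{\tau<t}k_{t\tau}\big(\mathbb 1[D_\tau\le1]-\tfrac12\big).$$
Under this conditioning the summands are independent.

Each $\widehat z_\tau$ falls in a given interval of length $2a_t$ with probability at most $5a$. Summing over the bumps of $K$ gives $\mathbb ES_t\le14Ta$, and hence $\operatorname{Var}V\le14Ta$.

The point $g=\widehat z_t+8^ma_t$ lies in $a\mathbb Z$. For each $2\le\tau\le T/2$, the event $\widehat z_\tau=g$ has probability at least $a/2$. On this event, $z_\tau\in[1/32,1/2]$ and $k_{t\tau}=K(8^m)=4^{-m}$. Thus, for $\gamma_0$ small enough,
$$\mathbb EV=\frac1{10}\sum_{\tau<t}\mathbb E[k_{t\tau}z_\tau^+]-\gamma\,\mathbb ES_t\ge\Big(\frac T2-1\Big)\frac{4^{-m}a}{640}-14\gamma Ta=\Omega(4^{-m}Ta).$$
Since $Ta=64^{m+1}$, Chebyshev's inequality gives $\mathbb P(V\le0)=O(4^{-m})$.

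If $D_\tau\le1$, then $\mu_t+\epsilon_\tau\le2$. So $V>0$ implies $\widetilde Q_t(2-\mu_t)>1/2$, which forces $c_t\le2$. On the other hand, $q(z_t)=\frac12-\gamma$, so $\ell_t$ has slope at most $-2\gamma$ on $[0,5]$. An order $c_t\le2$ therefore has regret at least $6\gamma$.

The event $z_t\in[-1/16,0]$ has constant probability. Summing over $t>T/2$ gives $\mathsf{Reg}=\Omega(4^{-m}T)=\Omega(T^{7/9})$. $\square$
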